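# A Short Proof of Global Convergence for the EM and Convex Algorithms in Maximum a Posteriori Transmission Tomography

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a shorter proof of the theorem of Lange and Fessler that the penalized EM and convex algorithms for transmission tomography converge from any positive image to the maximum of the log posterior. As in their work, the one-dimensional subproblems are solved exactly, no pixel may shrink by more than a fixed factor per iteration, every pixel lies on a projection with a positive count, and the neighborhood system of the prior is connected. The potential of the prior need only be even, strictly convex, and continuously differentiable. The limit on shrinkage, introduced to keep the iterates positive, turns out to trap them near any cluster point. This observation replaces the curvature estimate, the proof that step lengths vanish, the count of stationary points, and the appeal to Ostrowski's theorem.

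Key words: EM algorithm, minorization, nonnegativity constraints, smoothing prior, convergence

## I. INTRODUCTION

Statistical reconstruction in transmission tomography estimates a nonnegative attenuation coefficient for each pixel from Poisson photon counts. Two classical methods are the EM algorithm of Lange and Carson [8] and the convex algorithm of Lange [7]. Both replace the objective at each iteration by a lower bound in which the pixels separate, and both can accommodate a Gibbs prior through a device of De Pierro [4, 5]. Lange and Fessler [9, Theorem 1] proved that the resulting iterates converge to the maximum a posteriori image.

The obstacle in this theorem is the boundary of the feasible region. As a pixel value approaches zero, its lower bound degenerates, and tangency to the objective can be lost in the limit. The usual limiting argument therefore shows only that a cluster point is optimal among images that vanish wherever it vanishes. To reach the true maximum, one shows that the whole sequence converges and then examines the zero pixels.

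The proof in [9], which draws on [4] and [8], obtains convergence in four stages. A Taylor expansion gives a uniform quadratic lower bound on the gain per iteration. This bound forces the step lengths to zero. A theorem of Ostrowski [11] then makes the set of cluster points connected. Finally, that set is shown to be finite. The classical convergence theory surveyed by Lange et al. [10, Propositions 2.4–2.7] likewise passes through vanishing steps, connectedness, and isolated stationary points.

Shorter or more general arguments exist under other hypotheses. Razaviyayn et al. [12] and Zhao and Tan [15] pass to the limit in the surrogate, using continuity and tangency at the cluster point itself. Adly et al. [1] use the Kurdyka–Łojasiewicz property together with a uniform Lipschitz condition on the gradient of the surrogate error. For unpenalized emission tomography, a decreasing Kullback–Leibler distance to a cluster point gives convergence [13], and Zhao [14] has a very short proof of this kind. That argument depends on the form of the emission update.

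Our proof dispenses with all four stages. Two cluster points must coincide if one dominates a positive multiple of the other. The algorithms never multiply a pixel by less than a fixed $\epsilon>0$. Consequently, a late iterate near a cluster point has a successor that still dominates a fixed multiple of that point, and this successor must again be near it. We have not seen the safeguard used in this way. The other ingredients are known, and we credit them where they occur.

Sections II and III define the algorithms and derive their lower bounds from scratch. Section IV proves convergence, using only calculus, the tangent inequality for concave functions, and the Bolzano–Weierstrass theorem. Section V comments on the scope of the argument.

## II. TWO ALGORITHMS FOR TRANSMISSION TOMOGRAPHY

There are finitely many projections $i$ and pixels $j$. Projection $i$ has mean source count $d_i>0$, observed count $Y_i\ge 0$, and intersection lengths $l_{ij}\ge 0$. Up to a constant, the loglikelihood of an attenuation vector $\mu\ge 0$ is

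$$
L(\mu)=-\sum_i f_i(\langle l_i,\mu\rangle),\qquad f_i(t)=d_ie^{-t}+Y_it .
$$

Inequalities between vectors are componentwise, and a vector is called positive if all its components are. We write $\partial_j$ for the partial derivative with respect to $\mu_j$.

Given the current image $\nu\ge0$, each algorithm assigns to pixel $j$ a function $Q_j(t\mid\nu)$ of $t>0$. It is defined whenever $\nu_j>0$, even if other components of $\nu$ vanish. The sums over $i$ defining $Q_j$ run over the projections with $l_{ij}>0$. We verify for each algorithm that

$$
Q_j'(\nu_j\mid\nu)=\sum_i l_{ij}\big[d_ie^{-\langle l_i,\nu\rangle}-Y_i\big]=\partial_jL(\nu), \tag{1}
$$

where the prime denotes differentiation in $t$, and that for positive $\mu$ and $\nu$,

$$
L(\mu)-L(\nu)\ \ge\ \sum_j\big[Q_j(\mu_j\mid\nu)-Q_j(\nu_j\mid\nu)\big]. \tag{2}
$$

### A. EM Algorithm

Let $s_{ij}(\nu)$ be the sum of $l_{ik}\nu_k$ over the pixels $k$ that projection $i$ crosses before pixel $j$. Following [8], put

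$$
\begin{aligned}
M_{ij}&=Y_i+d_ie^{-s_{ij}(\nu)}-d_ie^{-\langle l_i,\nu\rangle},\\
N_{ij}&=Y_i+d_ie^{-s_{ij}(\nu)-l_{ij}\nu_j}-d_ie^{-\langle l_i,\nu\rangle},\\
Q_j(t\mid\nu)&=\sum_i\big[-N_{ij}l_{ij}t+(M_{ij}-N_{ij})\ln(1-e^{-l_{ij}t})\big].
\end{aligned}
$$

Note that $M_{ij}>N_{ij}\ge Y_i$. Identity (1) follows on differentiating and substituting

$$
\frac{M_{ij}-N_{ij}}{e^{l_{ij}\nu_j}-1}=d_ie^{-s_{ij}(\nu)-l_{ij}\nu_j}.
$$

Inequality (2) is an instance of the EM inequality [3], but it is quickly checked by hand. Fix a projection, suppress its index, and number the pixels it crosses in order from the source. The mean number of photons absorbed in pixel $j$ is

$$
a_j(\mu)=d\,e^{-s_j(\mu)}(1-e^{-l_j\mu_j}).
$$

We have $a_j(\nu)=M_j-N_j$, and telescoping gives

$$
\sum_ja_j(\mu)=d-de^{-\langle l,\mu\rangle},\qquad \sum_{k>j}a_k(\nu)=N_j-Y .
$$

Up to terms free of $\mu$, the contributions of this projection to $L(\mu)$ and to $\sum_jQ_j(\mu_j\mid\nu)$ are therefore, respectively,

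$$
\sum_j\big[a_j(\mu)-Yl_j\mu_j\big]\qquad\text{and}\qquad\sum_j\big[a_j(\nu)\ln a_j(\mu)-Yl_j\mu_j\big].
$$

Their difference is smallest at $\mu=\nu$, because $z-a\ln z$ is smallest at $z=a$. Summing over projections proves (2).

### B. Convex Algorithm

The convex algorithm [7, 9] uses

$$
Q_j(t\mid\nu)=-\sum_i\frac{l_{ij}\nu_j}{\langle l_i,\nu\rangle}\,f_i\Big(\frac{t}{\nu_j}\langle l_i,\nu\rangle\Big).
$$

The denominators are positive because $\langle l_i,\nu\rangle\ge l_{ij}\nu_j$. Differentiation gives (1). For positive $\nu$ and $l_i\ne0$, the weights $l_{ij}\nu_j/\langle l_i,\nu\rangle$ sum to 1 over $j$, so convexity of $f_i$ yields

$$
f_i(\langle l_i,\mu\rangle)\le\sum_j\frac{l_{ij}\nu_j}{\langle l_i,\nu\rangle}\,f_i\Big(\frac{\mu_j}{\nu_j}\langle l_i,\nu\rangle\Big),
$$

with equality at $\mu=\nu$. Projections with $l_i=0$ add only a constant to $L$, and (2) follows.

## III. ADDING A SMOOTHING PRIOR

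The log posterior is $\Delta(\mu)=L(\mu)-U(\mu)$, where

$$
U(\mu)=\gamma\sum_{\{j,k\}\in\mathcal N}w_{jk}\,\psi(\mu_j-\mu_k).
$$

Here $\mathcal N$ is a set of pairs of neighboring pixels, and $\gamma$ and the weights $w_{jk}$ are positive. We take the potential $\psi$ to be even, strictly convex, and continuously differentiable. In particular, $\psi\ge\psi(0)$. These conditions hold for every potential admitted in [9], where $\psi$ is required to be even with a continuous, positive second derivative.

De Pierro [4, 5] separates the pixels in $U$ by the midpoint inequality

$$
\psi(\mu_j-\mu_k)\le\tfrac12\psi(2\mu_j-\nu_j-\nu_k)+\tfrac12\psi(2\mu_k-\nu_j-\nu_k),
$$

which is an equality at $\mu=\nu$. Accordingly, set

$$
\Upsilon_j(t\mid\nu)=Q_j(t\mid\nu)-\frac{\gamma}{2}\sum_{k:\{j,k\}\in\mathcal N}w_{jk}\,\psi(2t-\nu_j-\nu_k),
$$

and define the *gain* of pixel $j$ by

$$
G_j(t\mid\nu)=\Upsilon_j(t\mid\nu)-\Upsilon_j(\nu_j\mid\nu).
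$$

Direct differentiation and (1) give

$$
G_j(\nu_j\mid\nu)=0,\qquad G_j'(\nu_j\mid\nu)=\partial_j\Delta(\nu)\qquad(\nu\ge0,\ \nu_j>0). \tag{3}
$$

The midpoint inequality and (2) give

$$
\Delta(\mu)-\Delta(\nu)\ \ge\ \sum_jG_j(\mu_j\mid\nu)\qquad(\mu,\nu\text{ positive}). \tag{4}
$$

Both algorithms now take the same form [9]. Fix $\epsilon\in(0,1)$. Given a positive iterate $\mu^n$, let $\hat\mu_j^n$ be the positive root of $\Upsilon_j'(t\mid\mu^n)=0$, or $0$ if there is no such root, and put

$$
\mu_j^{n+1}=\max(\hat\mu_j^n,\ \epsilon\mu_j^n). \tag{5}
$$

A positive starting image thus produces positive iterates.

## IV. GLOBAL CONVERGENCE

We retain the two remaining hypotheses of [9]. The graph whose vertices are the pixels and whose edges are the pairs in $\mathcal N$ is connected, and $b_j=\sum_iY_il_{ij}>0$ for every pixel $j$. The first lemma records routine consequences of the formulas above.

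**Lemma 1** *For either algorithm:*

*a) $\Delta$ is continuously differentiable and strictly concave, and each set $\{\mu\ge0:\Delta(\mu)\ge c\}$ is compact.*

*b) $G_j(t\mid\nu)$ is continuous on the set where $t>0$, $\nu\ge0$, and $\nu_j>0$. As a function of $t$, it is continuously differentiable and strictly concave, and it tends to $-\infty$ as $t\to\infty$.*

PROOF: The assertions of continuity and differentiability are evident from the formulas.

Every term of $\Delta$ is concave. If $\Delta$ is affine along a segment with direction $\xi$, then so is every term. Strict convexity of $\psi$ and connectedness then make all components of $\xi$ equal, while strict convexity of $f_i$ gives $\langle l_i,\xi\rangle=0$ for all $i$. Since some $l_i\ge0$ is nonzero, $\xi=0$. Thus $\Delta$ is strictly concave. The bound $\Delta(\mu)\le-U(0)-\sum_jb_j\mu_j$ completes a).

For b), observe that $Q_j$ is a nonempty sum of strictly concave functions of $t$ and satisfies $Q_j(t\mid\nu)\le-b_jt$. The prior contributes to $\Upsilon_j$ a concave function that is bounded above. ■

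By b), the derivative $G_j'(\cdot\mid\mu^n)$ either has exactly one positive root or is everywhere negative. Hence (5) is well defined, and

$$
\mu_j^{n+1}\ \text{ maximizes }\ G_j(t\mid\mu^n)\ \text{ over }\ t\ge\epsilon\mu_j^n .
$$

The choice $t=\mu_j^n$ shows that every gain $G_j(\mu_j^{n+1}\mid\mu^n)$ is nonnegative. Keeping only one term of (4), we obtain for every $j$

$$
\Delta(\mu^{n+1})-\Delta(\mu^n)\ \ge\ G_j(t\mid\mu^n)\qquad\text{for all }t\ge\epsilon\mu_j^n . \tag{6}
$$

In particular, $\Delta(\mu^n)$ is nondecreasing. By a), the iterates are bounded and $\Delta(\mu^n)$ has a finite limit. This limit is the value of $\Delta$ at every cluster point.

The next lemma combines the standard passage to the limit in a surrogate [12, 15] with the uniqueness of stationary points on a face of the orthant, which is also used in [9].

**Lemma 2** *Let $\mu^0$ be positive, and let $x$ and $y$ be cluster points of the iterates.*

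*a) If $y_j>0$, then $\partial_j\Delta(y)=0$.*

*b) If $y\ge cx$ for some $c>0$, then $y=x$.*

PROOF: For a), fix $t>\epsilon y_j$ and let $n\to\infty$ in (6) along a subsequence converging to $y$. The result is $G_j(t\mid y)\le0=G_j(y_j\mid y)$. Thus $G_j(\cdot\mid y)$ has a local maximum at $y_j$, and (3) gives $\partial_j\Delta(y)=0$.

For b), each pixel satisfies either $\partial_j\Delta(y)=0$ or $x_j=y_j=0$. Hence $\langle\nabla\Delta(y),x-y\rangle=0$. If $x\ne y$, strict concavity would give $\Delta(x)<\Delta(y)$, whereas these values are equal. ■

We can now prove the theorem of Lange and Fessler.

**Theorem 1** *Suppose that the neighborhood system is connected, that $\sum_iY_il_{ij}>0$ for each $j$, and that $\psi$ is even, strictly convex, and continuously differentiable. For either algorithm, any $\epsilon\in(0,1)$, and any positive $\mu^0$, the iterates (5) converge to the unique maximum point of $\Delta$ on $\{\mu\ge0\}$.*

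PROOF: Choose a cluster point $x$, and let

$$
I=\{n:\mu^n\ge\epsilon^2x\}.
$$

Every nonnegative vector sufficiently close to $x$ dominates $\epsilon x$, so $I$ is infinite. By Lemma 2b), the bounded subsequence indexed by $I$ has no cluster point other than $x$. It therefore converges to $x$. For all large $n\in I$ we then have $\mu^n\ge\epsilon x$, and (5) gives

$$
\mu^{n+1}\ \ge\ \epsilon\mu^n\ \ge\ \epsilon^2x ,
$$

so that $n+1\in I$. By induction, $I$ contains all large integers. Hence $\mu^n\to x$.

We finish with the sign argument of [9]. If $x_j=0$, then the positive numbers $\mu_j^n$ tend to $0$, so $\mu_j^{n+1}<\mu_j^n$ for infinitely many $n$. For these $n$, concavity of $G_j$ and (3) give

$$
0\le G_j(\mu_j^{n+1}\mid\mu^n)\le\partial_j\Delta(\mu^n)\,(\mu_j^{n+1}-\mu_j^n),
$$

whence $\partial_j\Delta(\mu^n)\le0$. In the limit, $\partial_j\Delta(x)\le0$. If instead $x_j>0$, then $\partial_j\Delta(x)=0$ by Lemma 2a). Consequently, for every $\mu\ge0$ other than $x$,

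$$
\Delta(\mu)<\Delta(x)+\langle\nabla\Delta(x),\mu-x\rangle\le\Delta(x).\qquad\blacksquare
$$

## V. DISCUSSION

The first paragraph of the last proof is the new step. It belongs to the family of capture arguments, in which iterates that come close to a point cannot leave; see Bertsekas [2] and, for surrogate algorithms, Jacobson and Fessler [6]. Those results concern a local optimum. Here $x$ is not yet known to be one when the iterates are captured. The trapping region is the translated orthant $\{\mu\ge\epsilon^2x\}$. Because this region is unbounded above, no estimate of the step length is needed. The only way out is for a pixel to fall too far, and the safeguard in (5) prevents that.

Removing the curvature estimate also weakens the hypotheses. Theorem 1 admits the potentials $\psi(r)=|r|^q$ for all $q>1$, of which only $q=2$ meets the conditions of [9]. Moreover, positivity of $\gamma$ and connectedness were used only to make $\Delta$ strictly concave. The same proof therefore applies with $\gamma=0$, provided the matrix $(l_{ij})$ has full column rank and all $b_j$ are positive.

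Like the original theorem, Theorem 1 concerns the exact update (5). It gives no rate of convergence, and it does not cover the gradient algorithm of [9] or the variants that solve each subproblem by a single Newton step.
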